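# A SHORT PROOF OF DIRECTIONAL AND LINEAR CONVERGENCE IN THE PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

### Abstract

Rockafellar showed in 2021 that the inexact proximal point algorithm, applied to a locally maximal monotone mapping in finite dimensions and started close enough to the solution set, approaches its limit along directions normal to that set. If an error bound holds near those directions, the convergence is Q-linear at an explicit rate, even when the limit is not an isolated solution. A short proof of this theorem is given here, with Minty's theorem as the only result quoted from monotone operator theory.

The proof rests on one observation: when the relative errors of the steps are summable, the sum of all the errors still to come is negligible compared with the current distance from the limit. This also allows the stopping criterion, which is quadratic in the step length in the original theorem, to be relaxed to a linear one.

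**Keywords:** *proximal point algorithm, local maximal monotonicity, inexact iterations, nonunique solutions, directional convergence, linear convergence*

## 1 Introduction

Optimality and equilibrium conditions often take the form

$$\text{find } \bar z\in Z,\quad\text{where } Z=T^{-1}(0), \tag{1.1}$$

for a set-valued mapping $T:\mathcal H\rightrightarrows\mathcal H$. Throughout this paper, $\mathcal H$ is a *finite-dimensional* real Hilbert space. A set $G\subset\mathcal H\times\mathcal H$ is *monotone* if

$$\langle w-w',z-z'\rangle\ge0\quad\text{for all }(z,w),(z',w')\in G. \tag{1.2}$$

Fix open convex sets $\mathcal Z$ and $\mathcal W$ with $Z\cap\mathcal Z\neq\emptyset$ and $0\in\mathcal W$. The mapping $T$ is *maximal monotone relative to* $\mathcal Z\times\mathcal W$ if $[\mathcal Z\times\mathcal W]\cap\operatorname{gph}T$ is maximal among the monotone subsets of $\mathcal Z\times\mathcal W$. Ordinary maximal monotonicity is the case $\mathcal Z=\mathcal W=\mathcal H$.

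The proximal point algorithm for (1.1), analyzed globally by Rockafellar [8] and locally by Pennanen [7], has the iterations

$$z^{k+1}\approx P_k(z^k),\qquad P_k=(I+c_kT)^{-1},\qquad 1\le c_k\to c_\infty\le\infty. \tag{1.3}$$

Their accuracy is governed by tolerances

$$\varepsilon_k\in(0,1),\qquad \sigma=\sum\nolimits_{k=0}^\infty\varepsilon_k<\infty, \tag{1.4}$$

through one of the stopping criteria

$$\|z^{k+1}-P_k(z^k)\|\le\begin{cases}\text{(a)}&\varepsilon_k\\ \text{(b)}&\varepsilon_k\min\{1,\|z^{k+1}-z^k\|\}\\ \text{(c)}&\varepsilon_k\min\{1,\|z^{k+1}-z^k\|^2\}.\end{cases} \tag{1.5}$$

Here (c) implies (b), and (b) implies (a). The residual criteria (1.5′a), (1.5′b) and (1.5′c) have the same right sides, with the left side replaced by

$$c_k\operatorname{dist}(0,S_k(z^{k+1})),\qquad\text{where } S_k(z)=T(z)+c_k^{-1}(z-z^k).$$

From a suitable starting point the iterates converge to some $\bar z\in Z$, and the question is how fast. In [8], a Lipschitz-type bound on $T^{-1}$ with constant $a$ gave the rate $a/\sqrt{a^2+c_\infty^2}$ when $Z$ is a singleton. Luque [5] dropped uniqueness and obtained that rate for $\operatorname{dist}(z^k,Z)$. The local form of his assumption is metric subregularity:

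$$\exists\,\delta>0,\ a\ge0:\qquad w\in T(z),\ \ \|w\|<\delta,\ \ \|z-\bar z\|<\delta\ \implies\ \operatorname{dist}(z,Z)\le a\|w\|. \tag{1.6}$$

Rockafellar's main theorem in [9], Theorem 2.3 there, goes further under the tightest criterion (1.5c). It shows that the directions of $z^k-\bar z$ and $z^k-z^{k+1}$ approach the normal cone

$$N_Z(\bar z)=\{\,v\mid\langle v,z-\bar z\rangle\le0\ \text{ for all } z\in Z\cap\mathcal Z\,\}.$$

It obtains the rate for $\|z^k-\bar z\|$ as well as for $\operatorname{dist}(z^k,Z)$. And it requires the error bound only near normal directions:

$$\begin{array}{l}\exists\,\varepsilon>0,\ \delta>0,\ a\ge0:\\[4pt] \left.\begin{array}{c}w\in T(z),\quad 0<\|w\|<\delta,\quad 0<\|z-\bar z\|<\delta,\\[4pt] \operatorname{dist}\Big(\dfrac{w}{\|w\|},N_Z(\bar z)\Big)<\varepsilon,\quad \operatorname{dist}\Big(\dfrac{z-\bar z}{\|z-\bar z\|},N_Z(\bar z)\Big)<\varepsilon\end{array}\right\}\implies\operatorname{dist}(z,Z)\le a\|w\|.\end{array} \tag{1.7}$$

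The proof in [9] has four parts. The directional property is derived for Fejér monotone sequences by a support function and a telescoping sum. The inexact iterates are shown to be eventually Fejér monotone, which is where (1.5c) enters. Luque's analysis of the inexact algorithm is quoted for the rate of $\operatorname{dist}(z^k,Z)$. Projections onto $Z$ and $N_Z(\bar z)$ then transfer that rate to $\|z^k-\bar z\|$.

Bauschke, Krishan Lal and Wang [2] isolated the first part and carried it to general Hilbert spaces. Arakcheev and Bauschke [1] extended it to Fejér\* monotone sequences, for which the distance to each point of the set is eventually nonincreasing. They also compared the distance to the limit with the distance to the tangent cone. The argument of [9], with its first part arranged as in [2], is the shortest previous proof of the full theorem that we know. Variable-metric rates under criteria of type (b) were obtained later by Rockafellar [10] and by Li, Rockafellar and Sun [4]. Those rates assume subregularity in all directions, so we leave their proofs out of the comparison, and we claim no priority for rates under (1.5b) and (1.6).

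Here we prove the whole theorem without establishing Fejér monotonicity and without Luque's analysis of the errors. Both are replaced by a two-line estimate:

$$\sum\nolimits_{j\ge k}\|z^{j+1}-P_j(z^j)\|=o(\|z^k-\bar z\|). \tag{1.8}$$

The direction of approach then comes from squaring one inequality. A supporting half-space takes the place of the two projections, and both rates follow from a single passage to the limit. Since (1.8) needs only (1.5b), the theorem is strengthened, and it now contains the separate result [9, Theorem 2.2] on convergence to the solution set. An example in Section 3 shows that (1.5a) would not suffice, and that Fejér monotonicity can fail under (1.5b).

## 2 Central results

We use the localization of [9]. The starting point $z^0$ and a radius $\rho$ must satisfy

$$\rho>\operatorname{dist}(z^0,Z)+\sigma,\qquad \{z\mid\|z-z^0\|<3\rho\}\subset\mathcal Z,\qquad\{w\mid\|w\|<2\rho\}\subset\mathcal W, \tag{2.1}$$

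and each step is confined to a trust region:

$$\|z^{k+1}-z^k\|<\rho. \tag{2.2}$$

The value $\rho=\infty$ is allowed when $\mathcal Z=\mathcal W=\mathcal H$. By $P_k(z^k)$ we mean the zero of $S_k$ in the trust region, which will be shown to exist and be unique.

We quote Minty's theorem [6] in the following form: *if $\overline T$ is maximal monotone on $\mathcal H$ and $c>0$, then for every $x\in\mathcal H$ there is exactly one $p$ with $x-p\in c\,\overline T(p)$.* Note also that, by maximality, a pair $(z,w)$ lies in $\operatorname{gph}\overline T$ exactly when it satisfies the inequality in (1.2) for every $(z',w')\in\operatorname{gph}\overline T$. Hence $\operatorname{gph}\overline T$ is closed, and $\overline T^{-1}(0)$ is closed and convex.

The first theorem is [9, Theorem 2.1]. We prove it to keep the paper self-contained, by the classical argument of [8] combined with Pennanen's device [7] of extending $T$.

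**Theorem 2.1** (convergence of the localized iterations). *Let $T$ be maximal monotone relative to $\mathcal Z\times\mathcal W$. Let the algorithm (1.3) be started under (2.1) and executed under (2.2), with criterion (1.5a) or (1.5′a) and tolerances (1.4).*

*Then $P_k(z^k)$ is well defined at every step and is an admissible choice of $z^{k+1}$ under each of the criteria. Only the part of $\operatorname{gph}T$ in $\mathcal Z\times\mathcal W$ is ever used. Both $z^k$ and $P_k(z^k)$ converge to a point $\bar z\in Z\cap\mathcal Z$ with $\|\bar z-\bar z^0\|<\rho$, where $\bar z^0$ is the point of $Z$ nearest to $z^0$.*

**Proof.** By Zorn's lemma, $[\mathcal Z\times\mathcal W]\cap\operatorname{gph}T$ lies in the graph of a maximal monotone mapping $\overline T$. By relative maximality, the graphs of $T$ and $\overline T$ agree in $\mathcal Z\times\mathcal W$. Thus $Z$ agrees in $\mathcal Z$ with the closed convex set $\overline Z=\overline T^{-1}(0)$, and (2.1) shows that $\bar z^0$ exists and is the projection of $z^0$ on $\overline Z$.

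Given $z^k$, Minty's theorem provides a unique decomposition $z^k=p^k+q^k$ with $q^k\in c_k\overline T(p^k)$. For every $z\in\overline Z$, monotonicity gives

$$\langle q^k,p^k-z\rangle\ge0,\qquad\text{hence}\qquad\|p^k-z\|^2+\|q^k\|^2\le\|z^k-z\|^2. \tag{2.3}$$

Suppose inductively that

$$\|z^k-\bar z^0\|\le\operatorname{dist}(z^0,Z)+\sum\nolimits_{j<k}\varepsilon_j, \tag{2.4}$$

as is true for $k=0$. The right side is less than $\rho$. If $\|z-z^k\|<\rho$ and $\|v\|<\rho$, the pair $(z,\,v+c_k^{-1}(z^k-z))$ therefore lies in $\mathcal Z\times\mathcal W$ by (2.1). For such $z$ and $v$,

$$v\in S_k(z)\iff c_kv+z^k-z\in c_k\overline T(z).$$

Since $\|q^k\|<\rho$ by (2.3) and (2.4), the case $v=0$ shows that $p^k$ is the unique zero of $S_k$ in the trust region. Thus $P_k(z^k)=p^k$, and this point meets every criterion.

For general $v\in S_k(z)$ as above, monotonicity of $\overline T$ gives $\langle c_kv+p^k-z,\,z-p^k\rangle\ge0$, so $\|z-p^k\|\le c_k\|v\|$. Because $\varepsilon_k<\rho$, only vectors with $\|v\|<\rho$ matter in the residual criteria. Each of those criteria therefore implies its counterpart in (1.5). Now (1.5a) and (2.3) yield (2.4) for $k+1$, completing the induction.

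Next introduce the sum of the errors still to come,

$$E_k=\sum\nolimits_{j\ge k}\|z^{j+1}-p^j\|,$$

which is finite and tends to $0$. By (2.3) and the triangle inequality,

$$\|z^j-z\|\le\|z^k-z\|+E_k\qquad\text{for all } j\ge k,\ z\in\overline Z. \tag{2.5}$$

Taking the upper limit in $j$ and then the lower limit in $k$, we see that $\|z^k-z\|$ converges for each $z\in\overline Z$. Since $z^{k+1}-p^k\to0$, the sequence $\|p^k-z\|$ has the same limit, so $q^k\to0$ by (2.3).

Let $\bar z$ be a cluster point of the bounded sequence $\{z^k\}$. Then $(\bar z,0)$ is a cluster point of the pairs $(p^k,c_k^{-1}q^k)\in\operatorname{gph}\overline T$, so $\bar z\in\overline Z$. Hence $\|z^k-\bar z\|$ converges, necessarily to $0$, and $p^k\to\bar z$ too. Finally, (2.4) gives $\|\bar z-\bar z^0\|<\rho$, so $\bar z\in\overline Z\cap\mathcal Z=Z\cap\mathcal Z$. □

Inequality (2.5) is the familiar quasi-Fejér property; see Combettes [3]. Under (1.5b) it can be used to bound its own error term, and that is the starting point for the main result.

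**Theorem 2.2** (directional and linear convergence). *In Theorem 2.1, let the stopping criterion be (1.5b) or (1.5′b), as holds in particular under (1.5c) or (1.5′c). Suppose the algorithm does not terminate, meaning that $z^k\notin Z$ for all $k$. Then $z^{k+1}\ne z^k$ for all $k$,*

$$\operatorname{dist}\Big(\frac{z^k-\bar z}{\|z^k-\bar z\|},N_Z(\bar z)\Big)\to0,\qquad\operatorname{dist}\Big(\frac{z^k-z^{k+1}}{\|z^k-z^{k+1}\|},N_Z(\bar z)\Big)\to0, \tag{2.6}$$

*and*

$$\frac{\operatorname{dist}(z^k,Z)}{\|z^k-\bar z\|}\to1. \tag{2.7}$$

*If in addition (1.7) holds at $\bar z$, then*

$$\limsup_{k\to\infty}\frac{\|z^{k+1}-\bar z\|}{\|z^k-\bar z\|}=\limsup_{k\to\infty}\frac{\operatorname{dist}(z^{k+1},Z)}{\operatorname{dist}(z^k,Z)}\le\frac{a}{\sqrt{a^2+c_\infty^2}}. \tag{2.8}$$

*When $c_\infty=\infty$, the bound is $0$ and the convergence is superlinear.*

**Proof.** Keep the notation of the preceding proof, translate so that $\bar z=0$, and put $r_k=\|z^k\|>0$. Since $Z$ agrees with the convex set $\overline Z$ in the neighborhood $\mathcal Z$ of $0$, the two sets have the same distance function near $0$, and

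$$N:=N_Z(0)=\{\,v\mid\langle v,z\rangle\le0\ \text{ for all } z\in\overline Z\,\}.$$

We have $q^k\ne0$ because $z^k\notin Z$. Also $z^{k+1}\neq z^k$, since otherwise (1.5b) would force $q^k=0$.

Call a sequence of nonzero vectors $v^k$ *asymptotically normal* if all cluster points of $v^k/\|v^k\|$ lie in $N$. By compactness of the unit sphere, this is the same as $\operatorname{dist}(v^k/\|v^k\|,N)\to0$. The property passes from one sequence to another when their difference is negligible compared with the length of either.

*The errors.* By (2.5) with $z=0$, every step from index $k$ onward has length at most $2(r_k+E_k)$. Summing (1.5b) gives $E_k\le2(r_k+E_k)\sum_{j\ge k}\varepsilon_j$. The last sum tends to $0$, so

$$E_k=o(r_k). \tag{2.9}$$

*The directions.* Fix $z\in\overline Z$. Letting $j\to\infty$ in (2.5) gives $\|z\|\le\|z^k-z\|+E_k$, and squaring gives

$$2\langle z^k,z\rangle\le r_k^2+2E_k\|z^k-z\|+E_k^2=o(r_k).$$

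From (2.3) we also have $\langle q^k,z\rangle\le\|q^k\|\,\|p^k\|=o(\|q^k\|)$. As $z\in\overline Z$ was arbitrary, $z^k$ and $q^k$ are asymptotically normal. So is $z^k-z^{k+1}$, which by (1.5b) differs from $q^k$ by at most $\varepsilon_k\|z^k-z^{k+1}\|$. This proves (2.6).

*The distances.* Suppose $z^k/r_k\to u$ along a subsequence. Then $u$ is a unit vector in $N$, so $\|z^k-z\|\ge\langle u,z^k-z\rangle\ge\langle u,z^k\rangle$ for all $z\in\overline Z$. Along that subsequence,

$$1\ge\operatorname{dist}(z^k,\overline Z)/r_k\ge\langle u,z^k/r_k\rangle\to1.$$

Every subsequence has a further subsequence of this kind, so (2.7) holds. The two upper limits in (2.8) thus have a common value $\theta$, and $\theta\le1$ because $r_{k+1}\le r_k+E_k$.

*The rate.* If $\theta=0$, there is nothing to prove. Otherwise pass to a subsequence of indices $k$ along which $r_{k+1}/r_k\to\theta>0$. Along it, (2.9) gives

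$$\|p^k-z^{k+1}\|\le E_k=o(r_{k+1}).$$

Hence $p^k$ is eventually nonzero and is asymptotically normal, like $z^{k+1}$. Moreover $\|p^k\|/r_k\to\theta$ and, by (2.7), $\operatorname{dist}(p^k,Z)/r_k\to\theta$. The pairs $(p^k,c_k^{-1}q^k)\in\operatorname{gph}T$ tend to $(0,0)$ with both components asymptotically normal, so (1.7) eventually applies to them. Together with (2.3) for $z=0$, it gives

$$\operatorname{dist}^2(p^k,Z)\le\frac{a^2}{c_k^2}\|q^k\|^2\le\frac{a^2}{c_k^2}\big(r_k^2-\|p^k\|^2\big). \tag{2.10}$$

Dividing by $r_k^2$ and passing to the limit, we get $\theta^2\le(a/c_\infty)^2(1-\theta^2)$, with $a/\infty=0$. This is the bound in (2.8). □

Under (1.5c), assertions (2.6) and (2.8) make up the whole of [9, Theorem 2.3]. Since (1.6) implies (1.7), they also give the rate in [9, Theorem 2.2]. That theorem adds that it suffices to assume the bound in (1.6) for $\|z-\bar z^0\|<\rho$ instead of $\|z-\bar z\|<\delta$, which follows here from $\|\bar z-\bar z^0\|<\rho$.

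Several ingredients of the proof are inherited. With $E_k=0$, the squared inequality reduces to $2\langle z^k,z\rangle\le r_k^2$, which appears in [9] and [2]. The idea of linking the two rates through (2.7) is from [9], and the pairing of inequalities in (2.10) goes back to [8] and [5]. What we add is the use of (2.9) to carry these computations directly over to inexact iterations.

The last step also settles a point left implicit in [9]. Condition (1.7) has to be applied at $P_k(z^k)$, whereas (2.6) concerns the iterates. The directions from $\bar z$ to $P_k(z^k)$ and to $z^{k+1}$ can differ when $r_{k+1}$ is no larger than the error in the step. By (2.9), such steps have no effect on a positive value of $\theta$.

## 3 Comparison of the stopping criteria

One example shows both the limit of Theorem 2.2 and its distance from the Fejér approach. In $\mathbb R^2$ let

$$T(x,y)=(0,y),\qquad c_k\equiv1,\qquad\rho=\infty.$$

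Then $T$ is maximal monotone, $Z=\mathbb R\times\{0\}$ and $P_k(x,y)=(x,y/2)$. Condition (1.6) holds with $a=1$. Consider the points

$$z^k=(x_k,2^{-k})\quad\text{with } x_k\searrow0.$$

They converge to $\bar z=(0,0)$, where $N_Z(\bar z)=\{0\}\times\mathbb R$. The error in step $k$ is $x_k-x_{k+1}$, and $\min\{1,\|z^{k+1}-z^k\|\}\ge2^{-k-1}$.

First take $x_k=1/(k+2)$. Then (1.5a) holds with $\varepsilon_k=x_k-x_{k+1}$, but

$$z^k/\|z^k\|\to(1,0),\qquad\operatorname{dist}(z^k,Z)/\|z^k\|\to0,\qquad\|z^{k+1}\|/\|z^k\|\to1.$$

All of (2.6), (2.7) and (2.8) fail. Thus (1.5b) cannot be weakened to (1.5a) in Theorem 2.2.

Next take $x_k=3^{-k-1}$. Then (1.5b) holds with $\varepsilon_k=(2/3)^{k+2}$, so Theorem 2.2 applies. Yet for every solution $z=(t,0)$ with $t>0$,

$$\|z^{k+1}-z\|^2-\|z^k-z\|^2\ge2t(x_k-x_{k+1})-\|z^k\|^2\ge4t\cdot3^{-k-2}-2\cdot4^{-k},$$

which is positive for all large $k$. The iterates eventually move away from each of these solutions, however near it is to $\bar z$. They are therefore neither Fejér nor Fejér\* monotone with respect to any neighborhood of $\bar z$ in $Z$, as the directional arguments of [9], [2] and [1] would require.
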